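# Redundancy Is Necessary for Logarithmic Embedding Formulations of Odd Grid Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding formulation for a union of polyhedra assigns one 0-1 code to each polyhedron and takes the convex hull. A redundant embedding formulation may first replace the polyhedra by any family with the same union. Every triangulation of the $m\times m$ grid is known to have a redundant formulation with $O(\log m)$ inequalities besides the non-negativity of the convex multipliers. We show that the redundancy cannot always be removed. If all interior vertices have odd degree and $m$ is large, then every non-redundant embedding formulation needs at least $2^{(\log_2 m)^c}$ such inequalities, where $c>0$ is an absolute constant. The bound holds for all 0-1 encodings, with any number of bits. We also show that $O(m^5)$ such inequalities suffice without redundancy for every grid triangulation.

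*Key words:* mixed integer programming, embedding complexity, piecewise linear functions, Minkowski sums

## 1. Introduction

Mixed integer programming (MIP) models of a piecewise linear function of two variables are commonly built on the disjunctive constraint
$$\lambda\in\bigcup_{i=1}^n P(T_i),\qquad P(T):=\{\lambda\in\Delta^V:\lambda_v=0\ \ \forall v\notin T\}.\tag{1}$$
Here $V$ is the vertex set of an $m\times m$ grid, $\Delta^V$ is the standard simplex, and $\mathcal T=\{T_i\}_{i=1}^n$ is a triangulation of the grid. Vielma [10] introduced *embedding formulations* for such constraints. They are the ideal formulations without continuous auxiliary variables whose feasible 0-1 vectors correspond one-to-one to the triangles.

The size of these formulations depends heavily on the codes given to the triangles. Unit vectors lead to a number of inequalities that is exponential in $m$ [8, 10]. For the union-jack triangulation with $m$ a power of two, a good encoding needs only $4\log_2m+2$ inequalities besides $\lambda\ge0$ [10, 11].

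To obtain logarithmic formulations for other triangulations, [10] allows *redundancy*, meaning that further codes may select faces that are already covered. Huchette and Vielma [5, 7] later gave redundant logarithmic formulations for all grid triangulations. Example 7 in [10] suggests that redundancy may be needed. It exhibits a $2\times2$ grid for which a redundant formulation has 8 embedding inequalities, while all three-bit encodings need at least 9. That example does not treat longer codes or growing grids. The general description of embedding formulations in [6] applies to one encoding at a time. We know of no earlier lower bound for grid triangulations that covers all encodings and exceeds the order $\log m$ given by the dimension.

This paper makes the following contributions.

1. **A superpolynomial separation.** If all interior degrees are odd and $m$ is large, then every 0-1 encoding needs at least $2^{(\log_2m)^c}$ inequalities besides $\lambda\ge0$ (Theorem 1). Thus no non-redundant embedding formulation of these triangulations has both polylogarithmically many 0-1 variables and polylogarithmically many general inequalities.
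2. **A technique that covers all encodings.** The inequalities correspond to the facet normals of a Minkowski sum with one summand per grid vertex. We show that, for these triangulations, having few facets forces many normals to involve only a low-dimensional set of summands. Planarity then limits the number of triangles that can have distinct codes.
3. **A polynomial upper bound.** Every grid triangulation has a non-redundant embedding formulation with $O(m^5)$ inequalities (Proposition 2).

We write $[n]:=\{1,\dots,n\}$, $e^j$ for unit vectors and $U^*$ for the space of linear functionals on $U$. The symbol $\operatorname{poly}(\cdot)$ stands for a quantity bounded by a polynomial whose degree and coefficients are absolute constants. We use the standard fact that a $d$-dimensional affine space contains at most $2^d$ points with 0-1 coordinates.

Section 2 defines the complexity measures and proves the upper bounds. Sections 3–5 study the facet normals, and Section 6 proves the lower bound. Section 7 discusses what remains open.

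## 2. Formulations and complexity

**Definition 1 (Odd Grid Triangulation).** Let $m\ge3$ and $V=[m+1]^2$. A *grid triangulation* $\mathcal T$ divides each unit square into two triangles by one of its diagonals. It is *odd* if every vertex of $V^\circ:=\{2,\dots,m\}^2$ has odd degree, that is, degree 5 or 7.

**Example 1.** Start with all diagonals parallel, so that all interior degrees are 6. Flip the diagonal of each square whose lower left corner has two odd coordinates. Each interior vertex lies in exactly one such square, so the resulting triangulation is odd.

**Definition 2 (Embedding Formulation [10]).** An *encoding* of $\mathcal T=\{T_i\}_{i=1}^n$ is a family $H=\{h^i\}_{i=1}^n$ of distinct vectors in $\{0,1\}^k$, where $k$ is arbitrary. Its *embedding formulation* is
$$Q(\mathcal T,H):=\operatorname{conv}\{(e^v,h^i): i\in[n],\ v\in T_i\},$$
in variables $(\lambda,y)$. A *redundant embedding formulation* of $\mathcal T$ is an embedding formulation of any family of non-empty subsets of $V$, possibly with repetitions, that gives the same union (1).

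**Definition 3.** Let $\operatorname{size}_N(Q)$ be the least number of inequalities that describe $Q$ together with linear equations and $\lambda\ge0$. Let $\operatorname{mc}_N(\mathcal T)$ and $\operatorname{rmc}_N(\mathcal T)$ be its minima over embedding formulations and over redundant embedding formulations, respectively.

Unlike $\operatorname{size}_M$ in [10], this measure also counts inequalities in $y$ alone. Proposition 7 in [10] states that such inequalities are never needed. We do not rely on it, because with unit vector codes the bound $y_i\ge0$ of an interior triangle does define a facet.

For $v\in V$ and $X\subseteq V$ let
$$H_v:=\{h^i:v\in T_i\},\qquad L_v:=\operatorname{span}(H_v-H_v),\qquad L_X:=\sum_{v\in X}L_v .$$
Since the triangulation is connected, $L:=L_V$ is the linear space parallel to $\operatorname{aff}(H)$. Let $Z:=\sum_{v\in V}\operatorname{conv}(H_v)$ and let $f$ be its number of facets. Fix one outer normal $r\in L^*$ for each facet. We call these $f$ functionals the *normals*. The next lemma is a form of the Cayley trick [4].

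**Lemma 1.** $\operatorname{size}_N(Q(\mathcal T,H))=f$.

*Proof.* The section of $Q(\mathcal T,H)$ at $\lambda\in\Delta^V$ is $\sum_v\lambda_v\operatorname{conv}(H_v)$. At the barycenter this is a scaled copy of $Z$, so $f$ inequalities are needed. The normal fan of $Z$ refines that of every section. Hence $Q(\mathcal T,H)$ is described by $\lambda\in\Delta^V$, $y\in\operatorname{aff}(H)$ and
$$r(y-h^1)\le\sum_{v}\lambda_v\max_{h\in H_v}r(h-h^1)\qquad\text{for all normals } r.\qquad\square$$

### 2.1. Upper bounds

Let $\kappa:=\lceil\log_2m\rceil$ and let $g^1,\dots,g^m\in\{0,1\}^\kappa$ be a Gray code, so that the vectors are distinct and consecutive ones differ in one bit. Put $g^0:=g^1$ and $g^{m+1}:=g^m$. The first bound is due to Huchette and Vielma [5], who improved its additive constant in [7]. We include a short proof.

**Proposition 1 ([5]).** Every grid triangulation satisfies $\operatorname{rmc}_N(\mathcal T)\le4\kappa+18$.

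*Proof.* For $v=(i,j)$ let $F_v:=\{g^{i-1},g^i\}\times\{g^{j-1},g^j\}\times F'_v$. Here $F_v'$ is a subcube of $\{0,1\}^9$, with one coordinate for each residue class $C$ of $\mathbb Z^2$ modulo 3. That coordinate is 1 if $v\in C$, is 0 if an unused diagonal joins $v$ to a vertex in $C$, and is free otherwise.

Each set $T_h:=\{v:h\in F_v\}$ lies in a unit square and does not contain both ends of its unused diagonal. It therefore lies in a triangle. Conversely, distinct vertices in one class have $\ell_\infty$-distance at least 3. So no coordinate is fixed to opposite values at two vertices of a triangle, and every triangle lies in some $T_h$.

The non-empty sets $T_h$, with codes $h$, thus give a redundant embedding formulation. Its sections $\sum_v\lambda_v\operatorname{conv}(F_v)$ are boxes, so two inequalities per bit describe it. $\square$

**Proposition 2.** Every grid triangulation satisfies $\operatorname{mc}_N(\mathcal T)\le4\kappa+2\cdot5^{2\kappa}=O(m^5)$.

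*Proof.* Give the two triangles of square $(i,j)$ the codes $(g^i,g^j,z)$ with $z\in\{0,1\}$. Then $L=\mathbb R^{2\kappa+1}$, and deleting the last coordinate maps each $H_v$ onto a subcube of dimension at most two.

Let $r$ be a normal. If $|r_l|>|r_z|$ for some other coordinate $l$, then in each $H_v$ all maximizers of $r$ agree in coordinate $l$. Hence $r$ is a multiple of $e^l$, which accounts for at most $4\kappa$ normals.

Otherwise scale $r$ so that $|r_z|=1$ and all $|r_l|\le1$. The remaining coordinates are the unique solution of the equations $r\cdot(h-h')=0$, where $h,h'$ are maximizers in a common $H_v$. Each equation has an integer right-hand side and at most two non-zero coefficients, equal to $\pm1$. Such a solution is half-integral, which leaves five values per coordinate. $\square$

## 3. Basic properties of the normals

From now on $\mathcal T$ is an odd grid triangulation and $H$ is an arbitrary encoding. Then $\dim L_v\le6$ for all $v$, and $L_v\neq\{0\}$ for $v\in V^\circ$. We set
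$$\eta:=\lceil\log_2(2f)\rceil,\qquad \ell:=1200\,\eta .$$
Our goal is to show that $\log_2m\le\operatorname{poly}(\eta)$.

**Definition 4.** All subspaces below are subspaces of $L$. A *flat* is a subspace of the form $L_X$. A vertex $v$ *meets* a subspace $U$ if $L_v\cap U\ne\{0\}$. A functional $b$ is *active* at $v$ if it is non-zero on $L_v$. If $b$ is defined on $L_v$, then $H_v^b$ denotes its set of maximizers in $H_v$.

**Lemma 2.** The functionals in $L^*$ that vanish on a flat are spanned by the normals that vanish on it.

*Proof.* Any $b\in L^*$ is a non-negative combination of the normals $r$ whose facets contain the face of $Z$ maximizing $b$. These normals satisfy $H_v^b\subseteq H_v^r$ for all $v$. If $b$ vanishes on $L_v$, then $H_v^b=H_v$, so each of them vanishes on $L_v$. $\square$

**Definition 5 (Extension).** Let $\beta\in U^*$ and $X\subseteq V$. An *$X$-extension* of $\beta$ is a functional $b$ on $U+L_X$ such that $b|_U=\beta$ and
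$$U+\sum_{v\in X}\operatorname{span}(H_v^b-H_v^b)=U+L_X .$$

Restriction to $L_X$ shows that the number of $X$-extensions depends only on $U\cap L_X$ and on the restriction of $\beta$ to this intersection.

**Lemma 3.** Let $\beta\in U^*$ and $X\subseteq V$.

1. For every $b_0\in(U+L_X)^*$ with $b_0|_U=\beta$ there is an $X$-extension $b$ of $\beta$ with $H_v^{b_0}\subseteq H_v^b$ for all $v\in X$.
2. If the $X$-extension is unique and no vertex of $X$ meets $U$, then it vanishes on $L_X$.

*Proof.* The functionals $b$ with $b|_U=\beta$ and $H_v^{b_0}\subseteq H_v^b$ for all $v\in X$ form a non-empty polyhedron. Its lineality space vanishes on $U$ and on every $L_v$ with $v\in X$, and is therefore trivial. Any vertex of this polyhedron is an $X$-extension.

For part 2, fix $v\in X$ and apply part 1 with a $b_0$ that vanishes on $L_v$. $\square$

A halving argument shows that extensions can be made unique at a small cost in dimension.

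**Lemma 4.** Let $U_0\subseteq U$, where $U_0$ is a flat and $\dim U-\dim U_0=u$. Let $\beta\in U^*$ vanish on $U_0$, and let $q\ge1$. Then there are $U'\supseteq U$ with $\dim U'\le\dim U+6qu\eta$ and $\beta'\in(U')^*$ with $\beta'|_U=\beta$, such that $\beta'$ has a unique $X$-extension whenever $|X|\le q$.

*Proof.* Let $b$ be a $V$-extension of $\beta$, and let $\Lambda$ be the linear space parallel to the face of $Z$ maximizing $b$. Then $U_0\subseteq\Lambda$ and $\Lambda+U=L$. Hence this face has codimension at most $u$, and it determines $b$. Such a face is an intersection of at most $u$ facets. So $\beta$ has at most $(f+1)^u\le2^{u\eta}$ different $V$-extensions.

Suppose that $\beta$ has two $X$-extensions for some $X$ with $|X|\le q$. Their sets of $V$-extensions are non-empty and disjoint, and consist of $V$-extensions of $\beta$. Replace $U$ by $U+L_X$ and $\beta$ by the $X$-extension with fewer $V$-extensions. This at least halves the number of $V$-extensions and adds at most $6q$ dimensions. The process stops after at most $u\eta$ steps. $\square$

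## 4. Vertices of prime degree

We now show that the interior vertices meeting a small subspace span a small subspace. This is the only step that uses the primality of 5 and 7. It is related in spirit to the theorem of Higashitani, Padrol and Sanyal [3] that Minkowski decomposable 0-1 polytopes are Cartesian products, although we do not use that theorem.

For adjacent vertices $v,w$ let $H_{vw}:=H_v\cup H_w$. Call $b\in\mathbb R^k$ *generic* if it is injective on the sumset $H_{vw}+H_{vw}$. A *$vw$-chamber* is the set of generic vectors that induce one given order on this sumset.

**Lemma 5.** Let $v\in V^\circ$ and let $U$ be a subspace. Suppose that, for each neighbor $w$ of $v$, every $vw$-chamber contains a vector whose restriction to $U$ has a unique $\{v,w\}$-extension. If $v$ meets $U$, then $L_v\subseteq U$.

*Proof.* Fix a neighbor $w$. Call a generic vector $b_0$ *good* if $b_0|_U$ has a unique $\{v,w\}$-extension, and denote that extension by $b$. Let $\pi$ be the quotient map by $U$. A *fiber* of $H_x$ is a non-empty set of the form $H_x\cap\pi^{-1}(p)$.

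*Step 1: for $x\in\{v,w\}$ and good $b_0$, the $b_0$-maximal point of each fiber of $H_x$ lies in $H_x^b$.*

Let $p$ be a vertex of $\operatorname{conv}\pi(H_x)$ and let $a_p$ be the $b_0$-maximal point of its fiber. Add to $b_0$ a large multiple of a functional that vanishes on $U$ and exposes $p$. The sum is maximized over $H_x$ at $a_p$, so $a_p\in H_x^b$ by Lemma 3.

It remains to show that every point of $\pi(H_x)$ is a vertex. Given $a\in H_x$, choose a good $b_0$ that is maximized at $a$. This is possible because 0-1 points are in convex position. Write $\pi(a)=\sum_p\alpha_pp$ as a convex combination of vertices. Then $z:=\sum_p\alpha_p(a-a_p)$ lies in $U$, and $0\le b_0\cdot z=b(z)\le0$. By genericity, $a=a_p$ for some $p$.

*Step 2: the two codes in $H_v\cap H_w=\{t,s\}$ lie in fibers of $H_v$ of equal size.*

We may assume $\pi(t)\ne\pi(s)$. Let $A,A'$ be the fibers of $t,s$ in $H_v$, and let $B,B'$ be their fibers in $H_w$. Then $A\cap B=\{t\}$ and $A'\cap B'=\{s\}$.

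For good $b_0$, let $a,a',c,c'$ be the $b_0$-maximal points of $A,A',B,B'$. By Step 1, $b$ vanishes on $(a-a')-(c-c')$. This vector lies in $U$, so $b_0$ vanishes on it too, and genericity gives $a+c'=a'+c$. Every chamber contains a good vector, so the support functions satisfy
$$\sigma_A+\sigma_{B'}=\sigma_{A'}+\sigma_B\quad\text{on }\mathbb R^k.\tag{2}$$

Complement coordinates so that $t=0$. For a generic vector with negative entries, (2) gives $\sigma_{A'}=\sigma_{B'}$, so both maxima are attained at $s$. By continuity, $s\le h$ coordinatewise for all $h\in A'\cup B'$. Thus $\tilde A:=A'-s$ and $\tilde B:=B'-s$ consist of 0-1 vectors, and
$$\sigma_A+\sigma_{\tilde B}=\sigma_{\tilde A}+\sigma_B,\qquad A\cap B=\tilde A\cap\tilde B=\{0\}.\tag{3}$$

Suppose $(A,B)\ne(\tilde A,\tilde B)$, and let $h$ have minimal support in $(A\triangle\tilde A)\cup(B\triangle\tilde B)$. By the symmetries of (3) we may assume $h\in A\setminus\tilde A$. Then $h\ne0$ and $h\notin B$. Evaluate (3) at the vector equal to $1$ on the support of $h$ and to $-k-1$ elsewhere. All four maxima are attained at points $h'\le h$. We get $\sigma_A>\sigma_{\tilde A}$, and the minimality of $h$ gives $\sigma_{\tilde B}\ge\sigma_B$. This contradicts (3), so $|A|=|A'|$.

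*Step 3: conclusion.*

Apply Step 2 to every edge at $v$. Consecutive triangles around $v$ share such an edge, so all fibers of $H_v$ have the same size. Since $|H_v|$ is prime, either there is a single fiber and $L_v\subseteq U$, or all fibers are singletons.

In the second case, Step 1 shows that $b$ vanishes on $L_v$. Hence every good $b_0$ vanishes on $L_v\cap U$. Take a non-zero $z\in L_v\cap U$ and write $z=\sum_i\alpha_id_i$, with $\alpha_i>0$ and linearly independent $d_i\in H_v-H_v$. All the $d_i$ have positive value on some chamber. A good vector in that chamber has $b_0\cdot z>0$, a contradiction. $\square$

**Proposition 3.** For each subspace $U$ there is a subspace $U^+$ with $\dim U^+\le\operatorname{poly}(\dim U+\eta)$ that contains $L_v$ for every $v\in V^\circ$ meeting $U$.

*Proof.* Let $u:=\dim U\ge1$. We first construct a list $\mathcal B(U)\subseteq U^*$ of size $\operatorname{poly}(u)$ with the following property. For every $v\in V^\circ$ and every neighbor $w$, each $vw$-chamber contains a vector that agrees with a member of $\mathcal B(U)$ on $K:=U\cap L_{\{v,w\}}$.

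Choose a set $J$ of $u$ coordinates whose restrictions to $U$ form a basis of $U^*$ of maximum absolute determinant. By Cramer's rule, every coordinate functional on $U$ is a combination of these with coefficients in $[-1,1]$.

We have $|H_{vw}|\le12$, so there are only finitely many possible sets $H_{vw}$ once repeated coordinates are deleted. Hence there is an absolute constant $M$ such that every chamber contains a vector $b_1$ with $\|b_1\|_1\le M$ whose values on distinct points of $H_{vw}+H_{vw}$ differ by more than 11.

On $U$, the vector $b_1$ agrees with a vector that is supported on $J$ and has $\ell_1$-norm at most $Mu$. Since $\dim K\le11$, a basic solution of minimum $\ell_1$-norm gives such a vector $\alpha$ that has at most 11 non-zero entries and agrees with $b_1$ on $K$. Round $\alpha$ to a nearest integer vector $\beta$. Then $\|\beta-\alpha\|_1\le11/2$. So $b_1+\beta-\alpha$ lies in the same chamber as $b_1$, and it agrees with $\beta$ on $K$. We can therefore let $\mathcal B(U)$ consist of the restrictions to $U$ of all integer vectors supported on at most 11 coordinates of $J$, with entries bounded by $Mu+1$ in absolute value.

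Apply Lemma 4 to each member of $\mathcal B(U)$, with the flat $\{0\}$ and $q=2$. Let $U^{(1)}$ be the sum of the resulting subspaces. Iterating gives $U=U^{(0)}\subseteq U^{(1)}\subseteq\dots\subseteq U^{(77)}=:U^+$, and $\dim U^+\le\operatorname{poly}(u+\eta)$.

Let $v\in V^\circ$ meet $U$. The sum of $\dim(U^{(i)}\cap L_{\{v,w\}})$ over the neighbors $w$ of $v$ lies between 1 and 77. So for some $i<77$ none of these intersections grows from $U^{(i)}$ to $U^{(i+1)}$. By Lemma 4 and the remark after Definition 5, every member of $\mathcal B(U^{(i)})$ then has a unique $\{v,w\}$-extension for every $w$. Lemma 5 now applies to $U^{(i)}$ and gives $L_v\subseteq U^{(i)}$. $\square$

## 5. Localizing the normals

For a normal $r$, let $D(r)$ be the set of interior vertices at which $r$ is active. We look for flats such that $L_{D(r)}$ is small for every normal $r$ vanishing on the flat.

### 5.1. Families without short dependencies

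**Definition 6.** A set $X\subseteq V^\circ$ is *independent modulo* $U$ if $\dim(U+L_X)=\dim U+\sum_{v\in X}\dim L_v$. It is *$\ell$-independent modulo* $U$ if all its subsets of size at most $\ell$ are independent modulo $U$.

The first lemma finds a small subspace that detects all short dependencies involving a given vertex.

**Lemma 6.** For each flat $U_0$ and vertex $x$ there is a subspace $G(U_0,x)\supseteq U_0+L_x$, of dimension at most $\dim U_0+6+36\ell\eta$, with the following property. If $|X|\le\ell$ and no vertex of $X$ meets $G(U_0,x)$, then $(U_0+L_X)\cap L_x\subseteq U_0$.

*Proof.* There are finitely many subspaces of the form $(U_0+L_X)\cap L_x$. Choose $\beta\in(U_0+L_x)^*$ that vanishes on $U_0$ and is non-zero on each of them that is not contained in $U_0$. Let $G(U_0,x)$ and $\beta'$ be given by Lemma 4 with $q=\ell$. For $X$ as in the statement, the unique $X$-extension of $\beta'$ vanishes on $U_0+L_X$ by Lemma 3. So $\beta$ vanishes on $(U_0+L_X)\cap L_x$, which must then lie in $U_0$. $\square$

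The second lemma shows that a family without short dependencies is sparse in every dimension.

**Lemma 7.** Let $\mathcal A$ be $\ell$-independent modulo a flat $U_0$. If $W\supseteq U_0$ and $\dim W-\dim U_0=p$, then at most $4p$ members of $\mathcal A$ meet $W$.

*Proof.* We use induction on $p$. A set of vertices that meet $W$ and is independent modulo $U_0$ has size at most $p$. This settles the case $p<\ell$. Let $p\ge\ell$, and suppose that $\mathcal A'\subseteq\mathcal A$ consists of $4p$ vertices meeting $W$.

Starting from $I=\emptyset$, we build a set $I\subseteq\mathcal A'$ that is independent modulo $U_0$. Call a member of $\mathcal A'$ *free* if it does not meet $U_0+L_I$. Call a normal *heavy* if it is active at $200\eta$ or more free vertices and at no more than one vertex of $I$. While heavy normals exist, add to $I$ a free vertex at which the most heavy normals are active. These make up a fraction at least $50\eta/p$ of the heavy normals.

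No normal becomes heavy during this process. The sum of $2-|D(r)\cap I|$ over the heavy normals starts at no more than $2f$, and it loses a fraction at least $25\eta/p$ in each step. Hence the process stops with $|I|\le1+p/25\le p/12$. Then $\dim L_I\le p/2$, so by induction at least $2p$ vertices are still free.

Extend $I$ to a maximal set $I^*\subseteq\mathcal A'$ that is independent modulo $U_0$. Since $|I^*|\le p$, at least $p$ free vertices $v$ lie outside $I^*$. By maximality, each of them has a non-zero $z_v\in L_v$ with
$$z_v\in U_0+\sum_{x\in I^*}z_{v,x},\qquad z_{v,x}\in L_x .$$
By $\ell$-independence, at least $\ell$ of the vectors $z_{v,x}$ are non-zero for each $v$. So some $x\in I^*$ has $z_{v,x}\ne0$ for at least $\ell$ free vertices $v$.

By Lemma 2, we can choose at most six normals that vanish on $U_0+L_{I^*\setminus\{x\}}$ and whose restrictions span $L_x^*$. They satisfy $r(z_v)=r(z_{v,x})$, so one of them is active at $\ell/6=200\eta$ or more free vertices. It is inactive on $I\setminus\{x\}$ and is therefore heavy, a contradiction. $\square$

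### 5.2. A selection procedure

We select vertices with a variant of the potential of Erdős and Selfridge [2] and Beck [1]. Fix an integer $R\ge1$. In each *round* we select a vertex $x$ from a pool, and remove from the pool a set $Y\ni x$ with $\dim L_Y\le R$.

For a normal $r$, let $a(r)$ count the rounds so far with $x\in D(r)$, and let $d(r)$ count those with $Y\cap D(r)\ne\emptyset$. Give $r$ the weight
$$2^{-a(r)}\left(1+\frac1{2R}\right)^{d(r)}.$$
A round is *greedy* if $x$ maximizes, over the pool, the total weight of the normals active at $x$. Other vertices may leave the pool between rounds.

**Lemma 8.** After any sequence of greedy rounds, every normal satisfies $d(r)\le2R(a(r)+\eta)$.

*Proof.* Let $\omega$ be the total weight of the normals active at $x$. The space $L_Y$ is spanned by at most $R$ of the spaces $L_v$ with $v\in Y$. So the normals active somewhere in $Y$ have total weight at most $R\omega$. Updating $a$ lowers the total weight by $\omega/2$, and then updating $d$ raises it by at most $\omega/2$. Thus every weight stays at most $f$. The claim follows from $(1+\frac1{2R})^{2R}\ge2$. $\square$

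**Proposition 4.** There is an integer $\rho\le\operatorname{poly}(\eta)$ such that, for every subspace $E$, some flat $F$ has the following properties.

1. $\dim(E\cap F)\le\frac12\dim E$.
2. Every normal $r$ that vanishes on $F$ satisfies $\dim L_{D(r)}\le\rho$.

It is essential for the next section that $\rho$ does not depend on $E$.

*Proof.* *Step 1: an $\ell$-independent family.*

By Lemma 6 and Proposition 3, the spaces $G(\{0\},x)^+$ have dimension at most some $R_1\le\operatorname{poly}(\eta)$. Start with the pool $V^\circ$ and run greedy rounds with $R=R_1$ until it is empty. After selecting $x$, remove all $v$ with $L_v\subseteq G(\{0\},x)^+$. This removes $x$ and every vertex that meets $G(\{0\},x)$.

Let $\mathcal A$ be the set of selected vertices. Consider at most $\ell$ of them, and let $x$ be the earliest. By Lemma 6, $L_x$ intersects the span of the others trivially. By induction on the number of vertices, $\mathcal A$ is $\ell$-independent modulo $\{0\}$. Lemma 8 gives, for every normal,
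$$\dim L_{D(r)}\le R_1d(r)\le2R_1^2\big(|D(r)\cap\mathcal A|+\eta\big).\tag{4}$$

*Step 2: selecting vertices while avoiding $E$.*

Let $K:=4(6+36\ell\eta)$ and $j:=\dim E$. Start a new procedure with the pool $\mathcal A$, the flat $U_0=\{0\}$ and $R=6K$. Repeat the following until the pool is empty.

- If some vertex $x$ in the pool meets $E+U_0$, select it and call the step *forced*. Otherwise select $x$ by a greedy round. Forced steps do not change the weights.
- Remove the set $Y$ of pool vertices that meet $G(U_0,x)$. Then replace $U_0$ by $U_0+L_x$.

The pool stays $\ell$-independent modulo $U_0$. Indeed, any set $X$ of at most $\ell$ remaining vertices was independent modulo the old $U_0$, and Lemma 6 gives $(U_0+L_X)\cap(U_0+L_x)=U_0$. Lemma 7 therefore gives $|Y|\le K$ in every step.

A forced step increases $\dim(E\cap U_0)$, because $x$ meets $E+U_0$ but not $U_0$. Hence the set $\mathcal F$ of all vertices removed in forced steps has size at most $Kj$.

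Let $I$ be the set of vertices selected in greedy rounds. None of them met $E+U_0$ when it was selected, so $E\cap L_I=\{0\}$. A normal that vanishes on $L_I$ has $a(r)=0$. By Lemma 8 it is active at no more than $12K^2\eta$ vertices of $\mathcal A\setminus\mathcal F$.

*Step 3: the vertices removed in forced steps.*

We claim that some $I'\subseteq\mathcal F$ with $|I'|\le j/12$ intersects $D(r)$ for every normal with $|D(r)\cap\mathcal F|>24K\eta$. If there is no such normal, take $I'=\emptyset$. Otherwise $j\ge12$, and we sample $\lfloor j/12\rfloor\ge j/24$ members of $\mathcal F$ independently and uniformly. Each such $D(r)$ is missed with probability at most $\exp(-\eta)<1/f$, which proves the claim.

Let $F:=L_I+L_{I'}$. Then $\dim(E\cap F)\le\dim L_{I'}\le j/2$. A normal that vanishes on $F$ satisfies $|D(r)\cap\mathcal A|\le12K^2\eta+24K\eta$, and (4) gives the required $\rho$. $\square$

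## 6. Bounds on embedding complexity for odd grid triangulations

We now combine Proposition 4 with the topology of the grid. Step 2 of the proof uses a cycle space argument of the kind found in [9].

**Theorem 1.** There is an absolute constant $c>0$ such that, for all sufficiently large $m$, every odd grid triangulation $\mathcal T$ on $[m+1]^2$ and every 0-1 encoding $H$ satisfy
$$\operatorname{size}_N(Q(\mathcal T,H))\ge2^{(\log_2m)^c}.$$

*Proof.* Let $\rho$ be as in Proposition 4. We show that
$$(m-1)^2\le12\cdot16^\rho(f+1).\tag{5}$$
This gives $\log_2m\le\operatorname{poly}(\eta)$, and the theorem then follows from Lemma 1. We may assume $2^\rho<m-1$, since (5) is immediate otherwise.

Let $\Gamma$ be the graph that $\mathcal T$ induces on $V^\circ$. It is a triangulated square with $m-1$ rows and columns. Fix a code $p_v\in H_v$ for each $v\in V^\circ$. Call a normal $r$ *local* if $\dim L_{D(r)}\le\rho$. A *piece* is a connected component in $\Gamma$ of $D(r)$ for a local normal $r$.

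*Step 1: a large set of vertices with a common label.*

Let $X$ be a piece. The codes of all triangles with a vertex in $X$ lie in one translate of $L_X$, so there are at most $2^\rho$ such triangles. Each vertex of $X$ lies in at least three of them, and hence $|X|\le2^\rho$.

The rows and columns that avoid $X$ therefore exist, and they lie in a single component $O(X)$ of $\Gamma-X$. Call $V^\circ\setminus O(X)$ the *hull* of $X$. The row and the column of any vertex in the hull both intersect $X$. Such a vertex is thus at $\ell_\infty$-distance less than $2^\rho$ from every vertex of $X$.

Call a vertex an *anchor* if it lies in no hull, or if it lies in a piece whose hull is inclusion-maximal among all hulls. Every interior vertex is at distance less than $2^\rho$ from an anchor, so there are at least $(m-1)^2/4^{\rho+1}$ anchors.

Label an anchor of the first kind by the flat $\{0\}$. Label one of the second kind by $L_{D(r)}$, where $r$ is a local normal giving such a piece. There are at most $f+1$ labels. Hence some set $\mathcal N$ of anchors has a common label $U$, where $U$ is a flat and
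$$\dim U\le\rho,\qquad|\mathcal N|\ge\frac{(m-1)^2}{4^{\rho+1}(f+1)}.\tag{6}$$
Let $E:=\operatorname{span}\{p_v-p_{v'}:v,v'\in\mathcal N\}$.

*Step 2: every local normal $r$ that vanishes on $U$ vanishes on $E$.*

Let $Y$ be a component of $D(r)$. We first show that $\mathcal N\subseteq O(Y)$. This is clear for anchors in no hull. Any other $v\in\mathcal N$ lies in a piece $X$ with maximal hull and $L_X\subseteq U$. In particular $X\cap D(r)=\emptyset$.

Suppose $v\notin O(Y)$. Then the connected set $X$ is disjoint from $Y\cup O(Y)$. The latter set is connected and contains a full row, so it lies in $O(X)$. The hull of $X$ is then strictly contained in the hull of $Y$, contradicting maximality.

For an oriented edge $(u,w)$ of $\Gamma$, put $\omega(u,w):=r(p_w-p_u)$. This is zero when $u,w\notin D(r)$, because $H_u$ and $H_w$ intersect. Let $\omega_Y$ equal $\omega$ on edges with an end in $Y$, and zero on other edges. Then $\omega=\sum_Y\omega_Y$.

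Consider a triangle of $\Gamma$ with a vertex in $Y$. Its vertices outside $Y$ are outside $D(r)$, so $\omega_Y=\omega$ on its edges. On every other triangle $\omega_Y=0$. Thus $\omega_Y$ sums to zero around each triangle, and its sum along a path depends only on the ends of the path. Any $v,v'\in\mathcal N$ are joined by a path in $O(Y)$, on which $\omega_Y=0$. Summing over $Y$ gives $r(p_v-p_{v'})=0$.

*Step 3: counting.*

Let $F$ be the flat that Proposition 4 gives for $E$. Every normal that vanishes on the flat $F+U$ is local, so it vanishes on $E$ by Step 2. By Lemma 2, $E\subseteq F+U$. Therefore
$$\tfrac12\dim E\le\dim E-\dim(E\cap F)\le\dim U\le\rho .$$
The codes $p_v$ with $v\in\mathcal N$ lie in one translate of $E$, and each code is used by at most three vertices. So $|\mathcal N|\le3\cdot2^{2\rho}$. Together with (6), this proves (5). $\square$

Combining Theorem 1 with Propositions 1 and 2 gives the separation.

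**Corollary 1.** If $\mathcal T$ is an odd grid triangulation on $[m+1]^2$ and $m$ is sufficiently large, then

- $\operatorname{rmc}_N(\mathcal T)\le4\lceil\log_2m\rceil+18$, and
- $2^{(\log_2m)^c}\le\operatorname{mc}_N(\mathcal T)\le O(m^5)$.

Moreover, a non-redundant embedding formulation of $\mathcal T$ with $k$ binary variables and $g$ inequalities that are not variable bounds satisfies $g+2k\ge2^{(\log_2m)^c}$.

## 7. Further remarks and future work

By Corollary 1, $\operatorname{mc}_N$ is not bounded by any polynomial in $\operatorname{rmc}_N$, even for the periodic triangulation of Example 1. Comparison with the union-jack triangulation shows that the choice of diagonals alone can change $\operatorname{mc}_N$ superpolynomially.

The result has three limitations. First, the exponent $c$ is very small, mainly because of the iteration in Proposition 3. We expect the true order to be $m^{\Theta(1)}$, but have not proved this. Second, the lower bound is smaller than the number $(m+1)^2$ of bounds $\lambda_v\ge0$, so it does not separate the total numbers of inequalities. Third, the proof uses 0-1 codes and does not cover general integer codes.

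It would also be interesting to know which grid triangulations have logarithmic embedding formulations without redundancy. Primality enters only through Proposition 3, so that is the statement to extend to other patterns of degrees.
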